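# Sharp obstructions to projection AM–GM in Loewner order

Claude

*Autonomous unpublished manuscript*

**The optimal bound up to absolute constants, and the growth of the best multiplier for scalar blocks**

## Abstract

Which functions of the arithmetic mean $M$ of $n$ orthogonal projections dominate their symmetrized product $G$ in Loewner order? The conjectured bound $M^n$ is false, and Goyal showed that for $n=3$ no constant multiple of it works. Here it is proved that $G\preceq10M(nI-(n-1)M)^{-1}$. For $n\ge4$ and unrestricted dimension, this function is optimal at every point of $[0,1]$, up to an absolute constant. For $n=3$ the optimal function is found exactly. The conjecture is also refuted in the scalar-coordinate case, where the projections are onto $n$ hyperplanes in $\mathbb R^n$ with independent normals. The least multiplier of $M^n$ in that case is $n^n\exp(-(2+o(1))\sqrt n)$. If the condition number of $M$ is also bounded by a fixed $\kappa>1$, the least multiplier is $\kappa^n$ up to polynomial factors. The results concern Loewner order and do not compare convergence rates of algorithms.

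## 1 The problem

Let $P_1,\dots,P_n$ be real orthogonal projections. Put $Q_i=I-P_i$ and

$$M=\frac1n\sum_iP_i,\qquad G=\frac1{n!}\sum_{\sigma\in S_n}P_{\sigma(n)}\cdots P_{\sigma(1)},\qquad H=\sum_iQ_i=n(I-M).$$

All three matrices are symmetric. In their study of randomly permuted coordinate descent, Sun, Luo and Ye [1] proved $G\preceq M$ and proposed

$$G\preceq M^n.\tag{1}$$

A family has *block structure* if the ranges of the $Q_i$ are nonzero and the space is their direct sum, not necessarily orthogonal. Their dimensions are the *block sizes*. These are the families arising in coordinate descent, and for $n\ge2$ their mean is positive definite. A family has *scalar blocks* if all the sizes are one, that is, $P_i=I-a_ia_i^T$ for a basis of unit vectors $a_i$ of $\mathbb R^n$.

**Earlier public work.** Goyal [2, Theorem 2] showed that $G\preceq CM^3$ fails for three projections, whatever the constant $C$. His note also reports earlier refutations of (1) by the Omega Institute [3], including a six-dimensional one with block structure. It leaves open both scalar blocks and means of bounded condition number.

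Section 2 refutes (1) for scalar blocks. Section 3 extends Goyal's obstruction from multiples of $M^3$ to arbitrary functions of $M$ and every $n\ge3$, with a matching upper bound. Section 4 determines the growth of the best multiplier in the two cases left open.

## 2 An explicit counterexample with scalar blocks

**Theorem 1.** *Let $p,q\in\mathbb R^2$ be unit vectors with $\langle p,q\rangle=5/16$. Take two copies of $pp^T$ and eight copies of $qq^T$. Then $G\not\preceq800M^{10}$. The same failure occurs for ten rational projections with scalar blocks.*

*Proof.* Put $c=5/16$. Sorting the 45 placements of the two copies of $pp^T$ by their reduced products gives

$$45G=c^2pp^T+(c+7c^3)(pq^T+qp^T)+(7c^2+21c^4)qq^T.$$

Define $x$ by $\langle x,p\rangle=10$ and $\langle x,q\rangle=-1$. Then $10Mx=20p-8q=\frac74x$, as one checks by pairing with $p$ and $q$. Hence $|x|^2=832/7$, and

$$\langle x,Gx\rangle=\frac{185}{65536}>800\cdot\frac{832}7\Big(\frac7{40}\Big)^{10}=800\langle x,M^{10}x\rangle.$$

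Every $Q_i$ has rank one, so the next lemma gives the last assertion. □

**Lemma 2.** *Let $F$ be continuous on $[0,1]$. Suppose a unit vector $e$ satisfies $Me=\mu e$, $\mu<1$ and $\langle e,Ge\rangle>F(\mu)$. Then $G\preceq F(M)$ fails for a rational family with block structure and block sizes $\max(1,\operatorname{rank}Q_i)$.*

*Proof.* Restrict to the sum of the ranges of the $Q_i$, which is invariant and contains $e$. Replace each zero $Q_i$ by the projection onto a new orthogonal coordinate. Then add coordinates on which all $Q_i$ vanish, until the dimension equals the sum of the ranks. The hypotheses on $e$ are unchanged. An arbitrarily small perturbation makes the ranges rational and independent, and the strict inequality $\langle e,(G-F(M))e\rangle>0$ survives. □

## 3 The optimal correction for arbitrary projections

Define

$$B_n(\mu)=\frac{\mu}{n-(n-1)\mu},\qquad\text{so that}\qquad B_n(M)=M(M+H)^{-1}.$$

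**Theorem 3.**

*(a) Every family of $n$ orthogonal projections satisfies $-10B_n(M)\preceq G\preceq10B_n(M)$.*

*(b) There is an absolute constant $c>0$ with the following property. If $n\ge4$ and $G\preceq F(M)$ for all families of $n$ projections in all dimensions, then $F\ge cB_n$ on $[0,1]$. For continuous $F$, it suffices to assume the inequality for rational families with block structure.*

*(c) For every $n\ge3$, $\alpha>1$ and $C\in\mathbb R$, the inequality $G\preceq CM^\alpha$ fails for a rational family with block structure and block sizes at most two.*

### The upper bound

For $A\subseteq[n]$, let $T$ be the product of the $P_i$, $i\in A$, in uniformly random order. Write $T=T_{>i}P_iT_{<i}$, and put

$$G_A=\mathbb ET,\qquad H_A=\sum_{i\in A}Q_i,\qquad \Delta_i=G_{A\setminus i}-G_A=\mathbb E\,T_{>i}Q_iT_{<i}.$$

Empty products equal $I$. The $\Delta_i$ are symmetric, and their dependence on $A$ is suppressed. Conditioning on the first factor gives $|A|G_A=\sum_{i\in A}G_{A\setminus i}P_i$, or equivalently

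$$G_AH_A=\sum_{i\in A}\Delta_iP_i.\tag{2}$$

Two standard identities will be used. Pythagoras' theorem gives

$$|Tv|^2+\sum_{i\in A}|Q_iT_{<i}v|^2=|v|^2.\tag{3}$$

If $A$ is a uniform $k$-subset of an $m$-set, $m\ge2$, then

$$\mathbb E\Big|\sum_{i\in A}v_i\Big|^2=\frac{k(m-k)\sum_i|v_i|^2+k(k-1)\left|\sum_iv_i\right|^2}{m(m-1)}.\tag{4}$$

**Lemma 4.** *Let $n\ge2$ and $1\le k\le n$. For a uniform $k$-subset $A$ of $[n]$ and every vector $x$,*

$$\mathbb E|G_Ax|^2\le(1+n/k)^2\langle x,B_n(M)x\rangle.$$

*Proof.* Fix $A$ and put $D=\sum_{i\in A}\Delta_i$. Then

$$G_A^2+\sum_{i\in A}\Delta_i^2\preceq I,\qquad G_A^2+D^2\preceq I.\tag{5}$$

The first inequality follows from (3) and Jensen's inequality. For the second, the symmetrized product of the matrices $P_i+\lambda Q_i$ is a polynomial $G_A+\lambda D+\cdots$. For $|\lambda|=1$ it is an average of unitary matrices, so Parseval's identity gives the bound.

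Write $x=(M+H)y$, and put $z=My$, $\xi_i=P_iy-z$ and $V=\sum_{i=1}^n|\xi_i|^2$. Then $\sum_{i=1}^n\xi_i=0$ and $V=\langle y,MHy\rangle$. Thus

$$|z|^2+V=\langle x,B_n(M)x\rangle.$$

With $\rho=n/k$ and $\xi_A=\sum_{i\in A}\xi_i$, we have $x=z+\rho H_Ay+\rho\xi_A$. By (2),

$$G_Ax=(G_Az+\rho Dz)+\rho\Big(G_A\xi_A+\sum_{i\in A}\Delta_i\xi_i\Big).$$

By (5), the block rows $[G_A,D]$ and $[G_A,(\Delta_i)_{i\in A}]$ are contractions. The two brackets therefore have squared norms at most $(1+\rho^2)|z|^2$ and $|\xi_A|^2+\sum_{i\in A}|\xi_i|^2$. By (4), the latter quantity has mean at most $2V/\rho$. Hence

$$(\mathbb E|G_Ax|^2)^{1/2}\le\sqrt{1+\rho^2}\,|z|+\sqrt{2\rho V}\le(1+\rho)\sqrt{|z|^2+V}.\qquad\square$$

*Proof of Theorem 3(a).* The case $n=1$ is trivial. Otherwise let $A$ be uniform of size $k=\lfloor n/2\rfloor$. Then $G=\mathbb E\,G_{[n]\setminus A}G_A$. Apply Cauchy–Schwarz and Lemma 4, noting that

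$$\Big(1+\frac nk\Big)\Big(1+\frac n{n-k}\Big)=1+\frac{2n^2}{k(n-k)}\le10.\qquad\square$$

### The obstruction

The following construction joins many copies of Goyal's triple along one common axis. Put $\mu_0=1/400$.

**Lemma 5.** *For $n\ge3$ and $0<\mu\le\mu_0$, there are $n$ projections with $\operatorname{rank}Q_i\le2$ and a unit vector $e$ such that $Me=\mu e$ and $\langle e,Ge\rangle\ge\mu/(8n)$.*

*Proof.* Let $3\le3k\le n$ and $0<p<1$. Work in an orthogonal sum $\mathbb Re\oplus V_1\oplus\cdots\oplus V_k$, where each $V_g$ is a plane. Choose unit vectors $\omega_{g1},\omega_{g2},\omega_{g3}\in V_g$ with sum zero. Let $P_{gi}$ project onto the span of

$$v_{gi}=\sqrt p\,e+\sqrt{1-p}\,\omega_{gi}$$

and all the planes other than $V_g$. Let the remaining $n-3k$ projections equal $I-ee^T$. Then $Me=(3kp/n)e$.

A random ordering partitions the positions $1,\dots,n$ uniformly into $k$ triples and $n-3k$ singletons. Apply the projections successively to $e$, and write $p\beta_t$ for the $e$-coordinate after position $t$.

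At a singleton, $\beta_t=0$. If $P_{gi}$ occupies position $t$, it leaves the component $\sqrt{p(1-p)}\,\beta_t\omega_{gi}$ in $V_g$. This component is unchanged until the triple next acts. With $\gamma=(1-p)/2$, positions belonging to triples therefore satisfy

$$\beta_1=1,\qquad\beta_t=p\beta_{t-1}-\gamma\beta_{t'}\quad(t>1),$$

where $t'$ is the previous position of the same triple. The last term is absent if there is no such position.

Thus $\beta_n$ is a sum over increasing paths from $1$ to $n$ that avoid singletons. A *step* goes to the next position and has weight $p$. A *jump* goes to the next position of the same triple and has weight $-\gamma$. In particular, for $k=1$ and $n\ge4$, summing over the middle position of the triple gives

$$\langle e,Ge\rangle=p\gamma\big((n-2)\gamma-2p\big)\Big/\binom n3.\tag{6}$$

This formula is needed later.

Now take $k=\lfloor n/3\rfloor$ and $p=n\mu/(3k)$. Since $3k/n\ge3/5$, we have $\mu\le p\le1/240$. A path without steps exists exactly when $1$ and $n$ lie in one triple. Its contribution to $\mathbb E\beta_n$ is

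$$\frac{3k}n\cdot\frac{2\gamma^2}{n-1}\ge\frac{0.29}n.$$

Fix a word in steps and jumps containing $\ell\ge1$ steps. We claim that it describes a path from $1$ to $n$ with probability at most $6(\ell+1)/n$. We may assume $\ell+1\le n/6$. The word must then contain a jump, and it determines the position $q$ at which its last jump must land.

Follow the word from position $1$, revealing the class of each position visited before $q$. At most $\ell+1$ classes are revealed, and success requires that one contain $q$. If the earlier classes miss $q$, the next contains it with conditional probability at most $2/(n-3\ell-1)\le4/n$. This proves the claim.

No path has three consecutive jumps. The possible words with $\ell$ steps therefore have total absolute weight at most $p^\ell(1+\gamma+\gamma^2)^{\ell+1}$. Consequently

$$n\,\mathbb E\beta_n\ge0.29-\frac{21}2\sum_{\ell\ge1}(\ell+1)\Big(\frac7{960}\Big)^\ell>0.29-0.16>\frac18.$$

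Finally, $\langle e,Ge\rangle=p\,\mathbb E\beta_n$. □

*Proof of Theorem 3(b),(c).* Part (c) follows from Lemmas 5 and 2 by taking $\mu$ small.

For (b), Lemma 2 shows that it suffices to find, for each $\mu$, a family with $Me=\mu e$ and $\langle e,Ge\rangle\ge cB_n(\mu)$ for a unit vector $e$. The endpoints are realized by zero and identity projections. Put $h=n(1-\mu)$, so that $B_n(\mu)=\mu/(h+\mu)$.

If $\mu\le\mu_0$, then $B_n(\mu)\le2\mu/n$ and Lemma 5 applies.

If $\mu>\mu_0$ and $h\ge800$, put $m=\lfloor h/(1-\mu_0)\rfloor$. Then $m\le\min(n,2h)$ and $\mu'=1-h/m\in[\mu_0/4,\mu_0]$. Take the family of Lemma 5 for $(m,\mu')$ and append $n-m$ identities. This changes neither $G$ nor $H$. Thus $Me=\mu e$ and

$$\langle e,Ge\rangle\ge\frac{\mu_0}{64h}\ge\frac{\mu_0}{64}B_n(\mu).$$

In the remaining range, $\mu>\mu_0$ and $h<800$, any absolute positive lower bound suffices. Suppose unit vectors $v_i$ have a Gram matrix $K$ with all row sums $n\mu$. For $P_i=v_iv_i^T$ and $e=\sum_iv_i/(n\sqrt\mu)$, we have

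$$Me=\mu e,\qquad\langle e,Ge\rangle=\mu\,\mathbb E\prod_{t<n}K_{\sigma(t)\sigma(t+1)}.$$

Equal off-diagonal entries give

$$\langle e,Ge\rangle=\mu\Big(\frac{n\mu-1}{n-1}\Big)^{n-1}=\mu\Big(1-\frac h{n-1}\Big)^{n-1}.\tag{7}$$

For $n>1600$ this is at least $\mu_0\exp(-1600)$. Only finitely many $n$ remain.

- If $n\mu\ge6/5$, then (7) is at least $\mu_0(5n)^{-n}$.
- If $n\mu<6/5$ and $n\ge5$, use (6) with $p=n\mu/3\le2/5$. It gives at least $0.03\mu_0/\binom n3$.
- If $n=4$, put $w=1-2\mu$. Give $K$ the entries $\mu,\mu,-w$ on the three perfect matchings of $[4]$. Its eigenvalues are $4\mu,0,2-2\mu,2-2\mu$, so it is a Gram matrix. It gives $\langle e,Ge\rangle=\mu^2(\mu^2-\mu w+w^2)/3\ge\mu_0^4/4$. □

**Proposition 6 (Two and three factors).** *For $n=2$, $G=2M^2-M$. For $n=3$, the inequality $G\preceq F(M)$ holds for all families if and only if $F(\mu)\ge\mu(3\mu-1)^2/4$ on $[0,1]$.*

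*Proof.* The first statement follows by expansion. For the second, put $S=3M$, and for each $j$ let $i,k$ be the other two indices. Then $(P_i+P_k)P_j=(S-I)P_j$, which gives

$$12G=S(S-I)^2-\sum_j(P_i-P_k)P_j(P_i-P_k)\preceq S(S-I)^2.$$

Necessity follows from (7), and at $\mu=0$ from the zero projections. □

## 4 The best multiplier for scalar blocks

Let $C_n$ be the least $C$ such that $G\preceq CM^n$ for all families of $n$ projections with scalar blocks. Put $C_n=\infty$ if there is none.

**Theorem 7.** *The constant $C_n$ is finite for all sufficiently large $n$, and*

$$C_n=n^n\exp\big(-(2+o(1))\sqrt n\big)\qquad(n\to\infty).$$

The proof finds how small an eigenvalue of $M$ can be if $\langle e,Ge\rangle>0$ on its eigenvector $e$. The threshold is $n^{-1}+(2+o(1))n^{-3/2}$.

In the next three lemmas, $P_i=I-a_ia_i^T$ for arbitrary unit vectors $a_i$. Implied constants are absolute. Fix a unit vector $e$ and put $\Pi=I-ee^T$. Write

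$$a_i=c_ie+b_i\quad(b_i\perp e),\qquad r_i=|b_i|,\qquad u_i=P_ie=r_i^2e-c_ib_i.$$

Then $|u_i|=r_i$. For $|A|=k\ge1$, put $s_A=\sum_{i\in A}r_i^2$ and $w_A=\sum_{i\in A}c_ib_i$. We have

$$H_Ae=(k-s_A)e+w_A,\qquad|P_ja_i|\le r_i+r_j,\qquad|G_Ae|^2\le s_A/k.\tag{8}$$

The last bound follows by conditioning on the first factor. The vector $e$ is an eigenvector of $M$ exactly when $w_{[n]}=0$. Its eigenvalue is then $s/n$, where $s=s_{[n]}$.

**Lemma 8.** *If $|A|=k\ge2$ and $s_A\le2$, then*

$$\langle H_Ae,G_AH_Ae\rangle-k\langle e,G_Ae\rangle=X-\sum_{i\in A}c_i^2\langle b_i,(2G_{A\setminus i}-G_A)b_i\rangle,$$

*where $|X|\le\sum_{i\ne j}r_i^3r_j^3+O(s_A/\sqrt k)$, with indices in $A$.*

*Proof.* Let $\Delta_{ij}$ be the symmetrized product over $A$ with $P_i,P_j$ replaced by $Q_i,Q_j$. Applying (2) to $A$ and to $A\setminus i$ gives

$$\Delta_iH_A=G_{A\setminus i}Q_i-\Delta_iP_i+\sum_{j\ne i}\Delta_{ij}P_j.$$

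Multiply on the left by $P_i$ and sum. Using the transpose of (2) and $\sum_iP_iG_{A\setminus i}=kG_A$, we obtain

$$H_AG_AH_A-kG_A=\sum_{i\ne j}P_i\Delta_{ij}P_j-\sum_iP_i(2G_{A\setminus i}-G_A)P_i.$$

Evaluate the quadratic forms at $e$. By (8), replacing $u_i$ by $-c_ib_i$ in the last sum costs $O(s_A/\sqrt k)$. It remains to bound $\sum_{i\ne j}r_ir_j\|\Delta_{ij}\|$.

In a given ordering, let $\ell_i$ and $\ell_i'$ be the $r$-values of the predecessor and successor of $i$, with value $1$ for a missing neighbour. Both have second moment at most $3/k$. Put $Y_i=r_i(r_i+\ell_i)(r_i+\ell_i')$. Every ordering satisfies $\sum_iY_i\le\sqrt{s_A}(4s_A+2)$. Since $\sum_ir_i\le\sqrt{ks_A}$, we also have

$$\mathbb E\sum_i(Y_i-r_i^3)=O(\sqrt{s_A/k}).$$

If $i,j$ are not adjacent, (8) shows that $r_ir_j$ times the norm of the product containing $Q_i,Q_j$ is at most $Y_iY_j$. A shared neighbour can be used twice because it is idempotent. Moreover,

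$$\mathbb E\sum_{i\ne j}(Y_iY_j-r_i^3r_j^3)\le2\,\mathbb E\Big[\sum_jY_j\sum_i(Y_i-r_i^3)\Big]=O(s_A/\sqrt k).$$

If $j$ immediately follows $i$, use the bound $r_ir_j(r_i+\ell_i)$ instead. By Cauchy–Schwarz, adjacent pairs contribute in expectation at most

$$2\sum_ir_i\sqrt{s_A/k}\,\big(r_i+\sqrt{3/k}\big)=O(s_A/\sqrt k).\qquad\square$$

**Lemma 9.** *Suppose $Me=(s/n)e$.*

*(a) For all sufficiently large $n$, $s\le1/2$ implies $\langle e,Ge\rangle\le-s/(4n^2)$.*

*(b) Along any sequence of families with $n\to\infty$, $\limsup s\le1$ and $\langle e,Ge\rangle>0$, one has $s\to1$ and $\max_ir_i\to1$.*

*Proof.* We may assume $s\le2$. A tilde will indicate that each $P_j$ is replaced by the contraction $\widetilde P_j=I-b_jb_j^T$. Let $S$ be $[n]$ or $[n]\setminus i$. Since $\Pi P_j=\widetilde P_j\Pi-c_jb_je^T$, products over $S$ satisfy

$$\Pi Tv-\widetilde Tv=-\sum_{j\in S}c_j\widetilde T_{>j}b_j\langle e,T_{<j}v\rangle\qquad(v\perp e).$$

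In the $j$th term, condition on the set $A$ preceding $j$. The two orders are then independent, and the inner product has mean $\langle G_Ae,v\rangle$. This vanishes when $A$ is empty.

The size $k=|A|$ is uniform on $\{0,\dots,|S|-1\}$. Given $k\ge1$, the set $A$ is a uniform $k$-subset of $[n]$ conditioned to lie in $S\setminus j$. That event has probability at least $(n-k)^2/(2n^2)$. Since $B_n(s/n)=O(n^{-2})$, Lemma 4 bounds the conditional mean of $|G_Ae|$ by $O(n/(k(n-k)))$. Averaging over $k$ and using $\sum_jr_j\le\sqrt{2n}$ gives

$$\|\Pi(G_S-\widetilde G_S)\Pi\|=O(n^{-1/2}\log n).\tag{9}$$

Put $p_j=r_j^2$. Each $\widetilde P_j$ equals $(1-p_j/2)I$ plus $p_j/2$ times an orthogonal matrix. Expanding shows that any product over a set $A$ satisfies, for unit $v$,

$$\langle v,\widetilde Tv\rangle\ge2\prod_{j\in A}(1-p_j/2)-1\ge1-s_A.\tag{10}$$

Define $\nu_i=2\prod_{j\ne i}(1-p_j/2)-1-(1-s+p_i)\ge0$. Use

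$$2\widetilde G_{[n]\setminus i}-\widetilde G=\widetilde G_{[n]\setminus i}+\mathbb E\,\widetilde T_{>i}b_ib_i^T\widetilde T_{<i},$$

together with (10) and the inequality $xy\ge x+y-1$ for $x,y\le1$. This yields

$$\langle b_i,(2\widetilde G_{[n]\setminus i}-\widetilde G)b_i\rangle\ge p_i\big[(1+p_i)(1-s+p_i)+\nu_i\big].$$

Also $\sum_{i\ne j}r_i^3r_j^3\le\sum_ip_i^2(s-p_i)$, because $2r_ir_j\le p_i+p_j$. Substituting these bounds and (9) into Lemma 8, with $c_i^2=1-p_i$, gives

$$\big((n-s)^2-n\big)\langle e,Ge\rangle\le-\sum_ip_i\big[(1-s)(1+p_i-p_i^2)+(1-p_i)(p_i^2+\nu_i)\big]+O\Big(\frac{s\log n}{\sqrt n}\Big).$$

Part (a) follows. In (b), the inequality first forces $s\to1$, and then

$$\sum_ip_i(1-p_i)(p_i^2+\nu_i)\to0.$$

Hence the only possible limit points of $\max_ip_i$ are $0$ and $1$. Along a subsequence with limit $0$, we would have $\nu_i\to2\exp(-1/2)-1>0$ uniformly in $i$, a contradiction. □

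It remains to study the case in which one normal is almost orthogonal to $e$ and all the others are almost parallel to it.

**Lemma 10.** *Put $J=[n-1]$. Consider a sequence of families with $n\to\infty$ and*

$$Me=(s/n)e,\qquad a_n=\eta e+r_nf,\qquad0\le\eta\to0,\qquad\varepsilon:=s_J\to0,$$

*where $f\perp e$ is a unit vector. Thus $s=1-\eta^2+\varepsilon$. Put $R=\eta^2+\varepsilon^3+\varepsilon/n$ and $\tau=-\sum_{j\in J}\langle f,\Delta_ju_j\rangle$, with $\Delta_j$ formed over $J$. Then $|\tau|\le(1+o(1))\varepsilon^{3/2}$ and*

$$n^2\langle e,Ge\rangle\le-2\eta^2+2\eta\tau-2\varepsilon/n+o(R).\tag{11}$$

*If all $a_i$ lie in the span of $e$ and $f$, then (11) holds with equality.*

*Proof.* Put $m=n-1$.

*Estimates for subsets.* For $A\subseteq J$ of size $k\ge1$, (2) gives

$$(k-s_A)G_Ae=-G_Aw_A+\mathbb E\sum_{j\in A}T_{>j}a_j\langle a_j,T_{<j}u_j\rangle.\tag{12}$$

Define $\ell_j,\ell_j'$ as in Lemma 8, but now with value $0$ for a missing neighbour. By (8), together with $a_j\perp u_j$ and $f\perp e$,

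$$|\langle a_j,T_{<j}u_j\rangle|\le r_j(r_j+\ell_j),\qquad|\langle f,T_{>j}a_j\rangle|\le r_j+\ell_j'.\tag{13}$$

For $A=J$, it follows that

$$|\langle f,\Delta_ju_j\rangle|\le r_j\big(r_j+\sqrt{\varepsilon/m}\big)^2.\tag{14}$$

Summing proves $|\tau|\le(1+3/\sqrt m)\varepsilon^{3/2}$.

In every ordering, $\sum_{j\in A}r_j(r_j+\ell_j)\le2s_A$. Put $Z_A=(|w_A|^2+s_A)^{1/2}$. Equation (12), followed by Lemma 8 and the first formula in (8), gives

$$|G_Ae|=O\big((|w_A|+s_A)/k\big),\qquad|\langle e,G_Ae\rangle|=O(Z_A^2/k^2).\tag{15}$$

For $k=1$ the second estimate is immediate. Finally, let $\Lambda$ be an orthogonal projection with $\Lambda e=0$. From $I-T=\sum_jQ_jT_{<j}$ and (3),

$$\|\Lambda(T-I)\|\le\Big(\sum_{j\in J}|\Lambda b_j|^2\Big)^{1/2}\tag{16}$$

for every ordered product over a subset of $J$.

Conditioning on the set preceding the index $n$ gives

$$n^2\langle e,Ge\rangle=n\sum_{k=0}^m\mathbb E_{|A|=k}\langle G_{J\setminus A}e,P_nG_Ae\rangle.\tag{17}$$

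*The two end terms.* Here $w_J=-\eta r_nf$. Apply Lemma 8 to $J$. We have $X=o(\varepsilon)$, and (16) with $\Lambda=\Pi$ shows that the subtracted sum is $(1+o(1))\varepsilon$. By (15), the terms involving $w_J$ are $O(\eta^2+\eta\varepsilon)$. Thus

$$n^2\langle e,G_Je\rangle=-(1+o(1))\varepsilon+O(\eta^2).$$

Similarly, (12) and (16) give

$$n\langle f,G_Je\rangle=\eta-\tau+o(\eta+\varepsilon^{3/2}).$$

Since $P_ne=r_n^2e-\eta r_nf$, the terms $k=0$ and $k=m$ in (17) sum to $-2\eta^2+2\eta\tau-2\varepsilon/n+o(R)$.

*The remaining terms.* Write $P_n=gg^T+W$, where $g=r_ne-\eta f$ and $W$ projects onto $\{e,f\}^\perp$. Put $k'=m-k$ and $\zeta=(\eta^2+\varepsilon)^{1/2}$. Let $\|\cdot\|_2$ denote the root mean square over $k$-subsets of $J$.

By (4), $\|Z_A\|_2=O(\zeta\sqrt{k/n})$. Also $Z_A^2\le2k\varepsilon$ for every $A$. Hence (15) implies

$$\|\langle g,G_Ae\rangle\|_2=O\Big(\frac{\zeta}{\sqrt{kn}}\big(\eta+\sqrt{\varepsilon/k}\big)\Big).$$

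By Cauchy–Schwarz, the contribution of $gg^T$ to the remaining terms of (17) is

$$O\Big(\zeta^2\sum_{k=1}^{m-1}\frac{(\eta+\sqrt{\varepsilon/k})(\eta+\sqrt{\varepsilon/k'})}{\sqrt{kk'}}\Big)=O\Big(\zeta^2\big(\eta+\sqrt{\varepsilon/n}\,\log n\big)^2\Big).$$

This is $o(R)$, since $\zeta\to0$ and $\varepsilon^2/\sqrt n\le\varepsilon^3+\varepsilon/n$.

For the part involving $W$, put $\varepsilon'=\sum_{j\in J}|Wb_j|^2$. By (16), $|WT_{>j}a_j|\le2\sqrt{\varepsilon'}$. Equations (12), (13) and (16) then give

$$(k-s_A)WG_Ae=-Ww_A+O(\sqrt{\varepsilon'}Z_A).$$

As $Ww_J=0$, formula (4) yields

$$\|Ww_A/k\|_2=O\Big(\sqrt{\frac{\varepsilon'}{kn}}\Big),\qquad\|WG_Ae+Ww_A/k\|_2=O\Big(\zeta\sqrt{\frac{\varepsilon'}{kn}}\Big),$$

and

$$\frac{\mathbb E\langle Ww_A,Ww_{J\setminus A}\rangle}{kk'}=-\frac{\sum_{j\in J}c_j^2|Wb_j|^2}{m(m-1)}.$$

Since $\sum_{k=1}^{m-1}(kk')^{-1/2}=O(1)$, the contribution of $W$ to (17) is $-(1+o(1))\varepsilon'$. It is eventually nonpositive, and it vanishes in the planar case. □

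*Proof of Theorem 7.* Fix $0<\delta<1$.

*Upper bound.* Let $\mu=s/n>0$ be the least eigenvalue of $M$, with unit eigenvector $e$. We claim that for all sufficiently large $n$,

$$s\le1+(2-2\delta)/\sqrt n\quad\Longrightarrow\quad\langle e,Ge\rangle\le0.\tag{18}$$

Otherwise take a sequence of counterexamples. By Lemma 9(b), Lemma 10 applies after relabelling and choosing the sign of $a_n$. We have $\varepsilon\le\eta^2+(2-2\delta)/\sqrt n$. Therefore $R=O(\eta^2+\varepsilon/n)$, and

$$\eta\varepsilon^{3/2}\le\eta^3\sqrt\varepsilon+(2-2\delta)\eta\sqrt{\varepsilon/n}\le(1-\delta+o(1))(\eta^2+\varepsilon/n).$$

The right side of (11) is then eventually nonpositive. This contradiction proves (18).

If $s>1+(2-2\delta)/\sqrt n$, use $G\preceq I\preceq\mu^{-n}M^n$. Here

$$\mu^{-n}\le n^n\exp\big(-(2-2\delta)\sqrt n+O(1)\big).$$

Otherwise $s\le2$. The trace of $H$ on $e^\perp$ is $s$, so $M^n\succeq(1-2/n)^nI\succeq I/10$ there for large $n$. For $x=\alpha e+v$ with $v\perp e$, this and (8) give

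$$\langle x,M^nx\rangle\ge\mu^n\alpha^2+|v|^2/10,\qquad\langle x,Gx\rangle\le\alpha^2\langle e,Ge\rangle+2\sqrt\mu\,|\alpha||v|+|v|^2.$$

If $s\le1/2$, Lemma 9(a) bounds the last expression by $(4n+1)|v|^2$. If $s>1/2$, (18) bounds it by

$$\mu^{n/2}\alpha^2+(1+\mu^{-n/2})|v|^2\le20(2n)^{n/2}\langle x,M^nx\rangle.$$

Both resulting multipliers are eventually smaller than $n^n\exp(-2\sqrt n)$.

*Lower bound.* Take orthonormal $e,f$. Define $\beta>0$ by $\beta^2=(2+\delta)/\sqrt n$, and put $\eta=\beta^3/2$. Set

$$a_1=\sqrt{1-\beta^2}\,e+\beta f,\qquad a_2=\cdots=a_{n-1}=\sqrt{1-\theta^2}\,e-\theta f,\qquad a_n=\eta e+\sqrt{1-\eta^2}\,f,$$

where $\theta\sim\beta/n$ is chosen so that $w_{[n]}=0$. Then $\varepsilon\sim\beta^2$ and $s=1+(2+\delta+o(1))/\sqrt n$.

We compute $\tau$. By (14), the indices $j\ne1$ contribute $O(\beta^3/n)$. With probability $1-O(1/n)$, index $1$ is neither first nor last in $J$. In that case $T_{<1}=T_{>1}=dd^T$, where $d=\theta e+\sqrt{1-\theta^2}f$. The contribution of index $1$ is then

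$$-\langle f,d\rangle\langle d,a_1\rangle^2\langle d,u_1\rangle\sim\beta^3.$$

In the other orderings it is $O(\beta^3)$, by (13). Thus $\tau\sim\beta^3$.

The equality case of Lemma 10 now gives

$$n^2\langle e,Ge\rangle=\frac{\beta^2}{2n}\big((2+\delta)^2-4\big)+o(n^{-3/2}).$$

Hence $\langle e,Ge\rangle>n^{-4}$ for large $n$. By Lemma 2,

$$C_n\ge n^{-4}(n/s)^n=n^n\exp\big(-(2+\delta+o(1))\sqrt n\big).$$

Letting $\delta\to0$ in the two bounds completes the proof. □

**Corollary 11 (Bounded condition number).** *Fix $\kappa>1$. Let $C_n(\kappa)$ be the least multiplier of $M^n$ for families with scalar blocks whose mean has condition number at most $\kappa$. For all sufficiently large $n$,*

$$\exp(-3\kappa)\,n^{-4}\kappa^n\le C_n(\kappa)\le4\kappa^n.$$

*Proof.* Since $\operatorname{tr}M=n-1$, we have $\lambda_{\min}(M)\ge(1-1/n)/\kappa$. Thus $G\preceq I\preceq4\kappa^nM^n$.

For the lower bound, take the preceding planar family with $\delta=1/2$ and $m=\lfloor n(1-1/\kappa)\rfloor$ members. Append $n-m$ orthonormal normals perpendicular to its plane. Then $\langle e,Ge\rangle>n^{-4}$. For large $n$, the least eigenvalue of $M$ is attained at $e$ and equals

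$$1-(m-s)/n\in(1/\kappa,\ 1/\kappa+3/n].$$

Apply Lemma 2, with a perturbation small enough to preserve $\lambda_{\min}(M)>1/\kappa$. □

## 5 Earlier results and scope

The closest results are the following.

1. Goyal [2] excludes $CM^3$ for three projections, using a family without block structure. His triple is the case $n=3$ of (7) and is the building block of Lemma 5. The first refutations of (1), including the one with block structure, are credited in [2] to [3].

2. Sun, Luo and Ye [1] prove $G\preceq M$, and recursion over subfamilies is already part of their method. The function $10B_n(\mu)$ is smaller than $\mu$ when $\mu>0$ and $n(1-\mu)\ge10$. The gain is of order $n$ when $\mu$ stays away from $1$.

3. Li and Sun [4] show that randomly permuted coordinate descent matches the worst-case complexity of independent sampling on smooth strongly convex functions. For scalar blocks, their Proposition 4.1 gives the resolvent bound $\mathbb E\,T^TT\preceq I-H(I+2H)^{-1}$. It is strong at small eigenvalues of $H$, where Theorem 3(a) gives no contraction. Its right side never falls below $I/2$, so it does not give the decay described by $B_n$.

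4. The Recht–Ré conjecture [5] compares norms for general positive-semidefinite matrices. It was refuted by Lai and Lim [6] and by De Sa [7]. Sum-of-squares certificates, of the kind used in Proposition 6, are central to [6]. The projection examples of De Sa and of Liu [8] concern expected norms of products, which is a different comparison.

The constants $10$ and $c$ in Theorem 3 are not optimized, and the examples proving its sharpness have dimension growing with $n$. The least $n$ for which (1) fails with scalar blocks is at most ten; it is not determined here.

## 6 Verification and AI disclosure

This note was produced by an AI system. The proofs are self-contained and do not rely on the cited results. They have not been formalized, checked by computer or peer reviewed. The description of [3] follows the account in [2].
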